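\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\card}{\mathrm{card}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newtheorem{prob}{Problem}[section]
\newtheorem{ques}{Question}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]

\begin{document}
\title{Forecasting Beyond the Kernel Size: The Sampling Threshold of Convolution Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many arbitrarily placed entries can be restored by \emph{Convolution Nuclear Norm Minimization} (CNNM). For a tensor with $m$ entries, convolution rank $r$ and convolution coherence $\mu$, and a kernel of size $k$, Liu and Zhang proved that any fewer than $k/(4\mu r)$ missing entries are recovered exactly. We show that for univariate series with $r\leq k/2$ the worst-case threshold is, up to universal constants,
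\[
k\big((em/k)^{1/(2r+1)}-1\big).
\]
It involves no coherence, it exceeds $k/r$ by a factor that tends to infinity with $m/k$, and it can be far larger than the kernel itself. The sufficient condition extends to tensors of every order and contains the theorem of Liu and Zhang. The matching counterexamples are forecasting problems, so the same formula, applied to the time dimension, gives the largest horizon up to which CNNM forecasts all tensor-valued series of convolution rank $r$. Recovery is stable under noise. In the range covered by the earlier theory, the error bound drops from order $\sqrt{k}\epsilon$ to $6\epsilon$.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{H}{ow} far ahead can one see through a short window? Many forecasting methods slide a window along the data and require the resulting matrix to have low rank. One might expect such a method to predict only a fraction of a window, however long the history is. We examine this expectation in the following setting, due to Liu and Zhang~\cite{cnnm}.

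\begin{prob}[Tensor Completion with Arbitrary Sampling]\label{pb:tcas}
A tensor $\bL_0\in\mathbb{R}^{m_1\times\cdots\times m_n}$ is observed on a set $\Omega$ of locations, and nothing is assumed about the shape of $\Omega$. The task is to determine the remaining entries.
\end{prob}

Forecasting with \emph{horizon} $h$ is the instance in which the $n$th dimension is time and the missing entries are those of the last $h$ time steps. The method proposed in~\cite{cnnm} is Convolution Nuclear Norm Minimization (CNNM):
\begin{align}\label{eq:cnnm}
\min_{\bL}\|\A_k(\bL)\|_*,\quad\textrm{s.t.}\quad\PO(\bL-\bL_0)=0.
\end{align}
Here $\A_k(\bL)$ is the $m\times k$ circular convolution matrix for a kernel of size $k_1\times\cdots\times k_n$, with $m=\prod_jm_j$ and $k=\prod_jk_j$. Write $r$ and $\mu\geq1$ for the rank and the coherence of $\A_k(\bL_0)$, and $s=m-\card(\Omega)$ for the number of missing entries. The main theorem of~\cite{cnnm} says that $\bL_0$ is the unique minimizer whenever
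\begin{align}\label{eq:old}
s<\frac{k}{4\mu r}.
\end{align}
The length of the data does not appear in~\eqref{eq:old}. This matters because an iteration of the solver in~\cite{cnnm} costs $\mathcal{O}(mk^2)$, so long data call for $k\ll m$. We are led to the following question.

\begin{ques}[Sampling Threshold]\label{ques}
Given $m$, $k$ and $r$, how many missing entries, and in particular how long a horizon, can CNNM always recover?
\end{ques}

To our knowledge, earlier work does not go beyond the order $k/r$. For $k=m$, CNNM minimizes the $\ell_1$ norm of the Fourier transform, and the uncertainty principle of Donoho and Stark~\cite{ds} gives the condition $s<m/(2r)$. The work that followed~\cite{cnnm} has mostly changed the program. Liu~\cite{lbcnnm} combined it with a learned transform. Shu et al.~\cite{shu1,shu2} proved deterministic guarantees for tensor nuclear norm variants under incoherence assumptions. Li et al.~\cite{icnnm} replaced the nuclear norm by a norm built from pre-learned filters. When those filters are the convolution eigenvectors of the target itself, their condition is $s<k/(2\mu_vr)$, where $\mu_v$ is the coherence of the row space, and their noise bound has order $\sqrt{k}\epsilon$. The guarantees for Hankel and related matrices in~\cite{emac,aloha,rcnnm} need random sampling. The exact forecasting results for ordinary Hankel matrices in~\cite{uc,gu} concern sufficiently damped exponentials.

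There is a reason for this barrier. The proof of~\eqref{eq:old} treats $\A_k(\bL_0)$ as an unstructured matrix and applies the deterministic completion theory of~\cite{isomeric}. Once $k$ consecutive samples of a series are missing, a whole row of that matrix is unobserved, and unstructured completion is impossible. Yet CNNM can still succeed there. We shall prove that, for univariate series and for forecasting, the answer to Question~\ref{ques} is given by
\begin{align}\label{eq:psi}
\Psi(k,r,N)=k\left((eN)^{\frac{1}{2r+1}}-1\right)\asymp
\begin{cases}
kN^{1/(2r+1)},& r\leq\ln(eN),\\[2pt]
(k/r)\ln(eN),& r\geq\ln(eN),
\end{cases}
\end{align}
where $N\geq1$ is the ratio of the data length to the kernel length and $\asymp$ hides universal constants. The contributions are as follows.
\begin{itemize}
\item[$\diamond$] We prove that CNNM recovers $c\Psi$ arbitrarily placed missing entries, for tensors of any order and without any coherence assumption. The theorem covers every case of~\eqref{eq:old}, and the gain is unbounded as $N$ grows.
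\item[$\diamond$] We construct, for all sizes and all ranks up to half the kernel length, targets that CNNM fails to forecast at horizon $C_0\Psi$. This settles the order of the threshold for forecasting with any $n$, and for arbitrary sampling with $n=1$. For $n=1$ it also proves, up to a constant, the empirical observation of~\cite{cnnm} that forecasting is the hardest sampling pattern.
\item[$\diamond$] We bound the error under noise throughout the new range. In the old range the bound is independent of all dimensions, which confirms the suspicion in~\cite{cnnm} that the factor $\sqrt{k}$ comes from the proof.
\end{itemize}

Section~\ref{sec:pre} fixes notation and states the classical results that we use. Section~\ref{sec:ana} presents the theorems and the two lemmas behind them, and Section~\ref{sec:proof} proves them. Section~\ref{sec:ex} solves one example exactly, and Section~\ref{sec:con} concludes.

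\section{Notations and Preliminaries}\label{sec:pre}
\subsection{Summary of Main Notations}
Tensors are written as $\bX$, matrices as $X$ and vectors as $\bx$. Indices start from $0$, and tensors are indexed by the group $G=\mathbb{Z}_{m_1}\times\cdots\times\mathbb{Z}_{m_n}$. The operator $\PO$ sets the entries outside $\Omega$ to zero. The operator, nuclear, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\|\cdot\|_2$ is the Euclidean norm of a vector. The singular values of $X$ are $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$. We put $\T=\mathbb{R}/\mathbb{Z}$ and $\chi(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and $|\Sigma|$ is the Lebesgue measure of $\Sigma\subset\T^n$. The Discrete Fourier Transform (DFT) is
\[
\hat{\bX}(\xi)=\sum_{i\in G}[\bX]_i\,\chi(-i\cdot\xi),
\]
where $\xi$ runs over the $m$ points of $\T^n$ with $m_j\xi_j\in\mathbb{Z}$ for all $j$.

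\subsection{Convolution Matrix}
Fix integers $1\leq k_j\leq m_j$ and let $K=\prod_j\{0,\ldots,k_j-1\}$. The convolution matrix of $\bX$ is defined by
\[
[\A_k(\bX)]_{i,a}=[\bX]_{i-a},\qquad i\in G,\ a\in K.
\]
Following~\cite{cnnm}, its singular values are the \emph{convolution eigenvalues} of $\bX$, and its rank $r_k(\bX)$ is the \emph{convolution rank}. Each column is a circular shift of $\bX$, and each row and column has $\ell_1$ norm at most $\|\bX\|_1$. Hence
\begin{align}\label{eq:basic}
\|\A_k(\bX)\|_F=\sqrt{k}\,\|\bX\|_F,\qquad\|\A_k(\bX)\|\leq\|\bX\|_1.
\end{align}
For $\xi\in\T^n$ we write $\bv(\xi)=(\chi(a\cdot\xi))_{a\in K}\in\mathbb{C}^k$.

\subsection{Slices}
In a tensor-valued forecasting problem many entries are missing in total, but only $h$ in each scalar series. The next definition covers both ways of counting. Counting along the time dimension also appears in~\cite{shu2}.

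\begin{defn}[Slice Parameters]\label{def:slice}
Let $J\subset\{1,\ldots,n\}$ be nonempty. A $J$-slice of a tensor is a subtensor obtained by fixing all the indices outside $J$. We denote by $s_J$ the largest number of unobserved entries in a $J$-slice, and we set
\[
m_J=\prod_{j\in J}m_j,\qquad k_J=\prod_{j\in J}k_j,\qquad N_J=\max\Big\{1,\Big(\sum_{j\in J}\frac{k_j}{m_j}\Big)^{-1}\Big\}.
\]
\end{defn}
For $J=\{1,\ldots,n\}$ we have $s_J=s$ and $k_J=k$. For forecasting and $J=\{n\}$ we have $s_J=h$, $k_J=k_n$ and $N_J=m_n/k_n$.

Let $R_J(\bX)$ be the vertical stack of the matrices $\A_{k_J}(\bX')$, where $\bX'$ runs over the $J$-slices of $\bX$ and the kernel has sides $k_j$, $j\in J$. Grouping the columns of $\A_k(\bX)$ by the coordinates of $a$ outside $J$ shows that
\begin{align}\label{eq:blocks}
\A_k(\bX)\textrm{ consists of $k/k_J$ column blocks, each a row permutation of }R_J(\bX).
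\end{align}
If $\PO(\bX)=0$, then~\eqref{eq:basic}, \eqref{eq:blocks} and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:flat}
\|\A_k(\bX)\|^2\leq\frac{k}{k_J}\sum_{\bX'}\|\bX'\|_1^2\leq\frac{s_J}{k_J}\|\A_k(\bX)\|_F^2.
\end{align}

\subsection{Perturbation of the Nuclear Norm}
Let $X$ have skinny SVD $U\Sigma V^T$, and put $Q=\Id-VV^T$. By the description of the subdifferential in~\cite{watson}, the one-sided derivative of the nuclear norm at $X$ in the direction $B$ equals
\begin{align}\label{eq:deriv}
\langle UV^T,B\rangle+\|(\Id-UU^T)BQ\|_*.
\end{align}
By convexity, \eqref{eq:deriv} is at most $\|X+B\|_*-\|X\|_*$. Mirsky's inequality~\cite{mirsky} states that $\|X+B\|_*\geq\sum_i|\sigma_i(X)-\sigma_i(B)|$. As observed in~\cite{oymak}, it implies that if $X$ has rank at most $r$, then
\begin{align}\label{eq:mirsky}
\|X+B\|_*-\|X\|_*\geq\|B\|_*-2\sum_{i\leq r}\sigma_i(B).
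\end{align}

\subsection{Two Inequalities from Harmonic Analysis}
The first is the $L^2$ case of Nazarov's complete version of Tur\'an's lemma. It depends on the number of terms of a polynomial and not on its degree, which is why it suits arbitrary sampling.

\begin{lemm}[Nazarov~\cite{nazarov}]\label{lem:nazarov}
There is a universal constant $A>0$ with the following property. If $f(\theta)=\sum_{j=1}^sc_j\chi(\nu_j\theta)$ with $c_j\in\mathbb{C}$ and $\nu_j\in\mathbb{Z}$, and if $E\subset\T$ is measurable with $|E|\geq1/3$, then
\[
\int_\T|f|^2\leq e^{As|\T\setminus E|}\,\frac{1}{|E|}\int_E|f|^2.
\]
\end{lemm}

\begin{lemm}[Large Sieve~\cite{mv}]\label{lem:sieve}
Let $n=1$, and let the points of $\Lambda\subset\T$ be at mutual distance at least $\omega$. Then the matrix $\Phi$ with columns $\bv(\xi)$, $\xi\in\Lambda$, satisfies $\|\Phi\|^2\leq k+1/\omega$.
\end{lemm}

Our constants are universal, and we have not tried to optimize them:
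\begin{align}\label{eq:const}
C_0=2\times10^5,\qquad C_1=64e^A,\qquad C_2=2(1+C_1)^2,\qquad c=\min\Big\{\frac{1}{2C_2},\frac{10^{-6}}{e}\Big\}.
\end{align}

\section{Analysis}\label{sec:ana}
\subsection{Main Results}
We begin with exact observations. Throughout, $r$ is a positive integer and $\Psi$ is the function in~\eqref{eq:psi}.

\begin{theo}[Noiseless]\label{thm:exact}
Let $\bL_0\in\mathbb{R}^{m_1\times\cdots\times m_n}$, let $\Omega$ be any sampling set, and let $J\subset\{1,\ldots,n\}$ be nonempty. Suppose that $r_k(\bL_0)\leq r\leq k_J/2$ and
\begin{align}\label{eq:new}
s_J<\max\Big\{\frac{k_J}{2r},\ c\,\Psi(k_J,r,N_J)\Big\}.
\end{align}
Then $\bL_0$ is the only minimizer of~\eqref{eq:cnnm}.
\end{theo}

If at least one entry is missing, then~\eqref{eq:old} forces $r<k/4$. So the choice $J=\{1,\ldots,n\}$ contains the theorem of~\cite{cnnm}, with a bound that is larger by a factor of at least $2\mu$. The first term in~\eqref{eq:new} comes from a short argument in the style of~\cite{ds}. The substance of the theorem is the second term, and the next result shows that its order is right.

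\begin{theo}[Converse]\label{thm:fail}
Let $r\leq k_n/2$, and consider forecasting with a horizon $h$ such that
\[
C_0\Psi(k_n,r,m_n/k_n)\leq h\leq m_n.
\]
Then there is a real tensor $\bL_0$ with $r_k(\bL_0)\leq r$ that is not a minimizer of~\eqref{eq:cnnm}.
\end{theo}

Fix the sizes and $r$. Say that CNNM \emph{fails} on $\Omega$ if some target of convolution rank at most $r$ is not the unique minimizer of~\eqref{eq:cnnm}. Let $s^*$ be the smallest number of missing entries, and $h^*$ the smallest forecast horizon, for which this happens.

\begin{coro}[Sampling Threshold]\label{cor}
\leavevmode
\begin{itemize}
\item[(a)] For every $n$ and $r\leq k_n/2$, we have $c\Psi\leq h^*\leq\lceil C_0\Psi\rceil$, where $\Psi=\Psi(k_n,r,m_n/k_n)$.
\item[(b)] For $n=1$ and $r\leq k/2$, we have $c\Psi\leq s^*\leq h^*\leq\lceil C_0\Psi\rceil$, where $\Psi=\Psi(k,r,m/k)$.
\item[(c)] Let $n$ be arbitrary, and order the dimensions so that $N=m_n/k_n$ is the smallest of the ratios $m_j/k_j$. If $(k/k_n)\ln(eN)\leq r\leq k/2$, then
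\[
\frac{c}{3\ln(en)}\cdot\frac{k}{r}\ln(eN)\leq s^*\leq\Big\lceil2C_0\frac{k}{r}\ln(eN)\Big\rceil.
\]
\end{itemize}
\end{coro}

Solving for $m_n$ tells us how much data CNNM needs in order to make $h$ forecasts. It succeeds on all targets of rank at most $r$ if
\[
m_n>\frac{k_n}{e}\Big(1+\frac{h}{ck_n}\Big)^{2r+1},
\]
and the same inequality with $C_0$ in place of $c$ is necessary.

Next, suppose that we only observe a noisy tensor $\mathbf{M}$ on $\Omega$. The corresponding program in~\cite{cnnm} is
\begin{align}\label{eq:cnnm:noisy}
\min_{\bL}\|\A_k(\bL)\|_*,\quad\textrm{s.t.}\quad\|\PO(\bL-\mathbf{M})\|_F\leq\epsilon.
\end{align}

\begin{theo}[Noisy]\label{thm:noisy}
Suppose that $r_k(\bL_0)\leq r\leq k_J/2$ and $\|\PO(\mathbf{M}-\bL_0)\|_F\leq\epsilon$. Let $\bL_o$ be any minimizer of~\eqref{eq:cnnm:noisy}.
\begin{itemize}
\item[(a)] If $s_J<k_J/(2r)$, then $\|\bL_o-\bL_0\|_F\leq3\epsilon/(1-2rs_J/k_J)$.
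\item[(b)] If $s_J\leq c\,\Psi(k_J,r,N_J)$, then $\|\bL_o-\bL_0\|_F\leq700\,(1+C_2s_J/k_J)^r\epsilon$.
\end{itemize}
\end{theo}

The noisy theorem of~\cite{cnnm} assumes $s<0.22k/(\mu r)$ and gives the bound $(1+\sqrt2)(38\sqrt{k}+2)\epsilon$. Under that assumption, part (a) gives $6\epsilon$.

\subsection{On Convolutional Low-Rankness}
Theorems~\ref{thm:exact} and~\ref{thm:noisy} rest on two properties of convolution matrices that general matrices do not have. The first concerns the target: low convolution rank forces a very sparse spectrum.

\begin{lemm}[Low Rank Implies Fourier Sparsity]\label{lem:sparse}
Suppose that $r_k(\bL_0)\leq r\leq k_J/2$. Let $\Lambda$ be the union of the supports of the DFTs of the $J$-slices of $\bL_0$. Then
\[
\frac{\card(\Lambda)}{m_J}\leq\frac{3r}{k_JN_J}.
\]
\end{lemm}

The second concerns the error: a tensor with few nonzero entries cannot be too close to having low convolution rank.

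\begin{lemm}[Convolution Eigenvalues of Sparse Tensors]\label{lem:tail}
Let $\bX\in\mathbb{R}^{m_1\times\cdots\times m_n}$ have at most $s$ nonzero entries, and let $r\leq k/2$. Put $u=s/k$ and $N=N_{\{1,\ldots,n\}}$. Then
\[
\sum_{i>r}\sigma_i^2(\A_k(\bX))\geq\max\Big\{1-ru,\ \frac{1}{36(1+C_1u)^{2r}}-\frac1N\Big\}\|\A_k(\bX)\|_F^2.
\]
\end{lemm}

These lemmas explain the form of $\Psi$. By~\eqref{eq:deriv}, a change of the missing entries can lower the objective only through its correlation with the column space of $\A_k(\bL_0)$. Lemma~\ref{lem:sparse} bounds this correlation by about $\sqrt{ru/N}$. The change also raises the objective through its component outside the row space. By Lemma~\ref{lem:tail}, the relative size of that component is at least about $(1+C_1u)^{-r}$. The two effects balance when $ru(1+C_1u)^{2r}$ is of order $N$, that is, when $s$ is of order $\Psi$.

\subsection{Discussions}
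\noindent\textbf{On the Kernel Size:} It is recommended in~\cite{cnnm} to take $k_n>h$, so that every row of the convolution matrix contains an observation. Theorem~\ref{thm:exact} shows that exact recovery does not require this. Any fixed kernel with $k_n\geq2r$ reaches any horizon once the series is long enough. If instead the kernel is proportional to the data in every dimension, then $N_J$ is bounded and $\Psi\asymp k_J/r$. The gain over~\cite{cnnm} then consists of a better constant, the removal of coherence, the count by slices and the better noise bound.

\smallskip
\noindent\textbf{What Is Sharp?} Corollary~\ref{cor} concerns the worst target of a given rank, and a particular target may tolerate more missing entries. It determines thresholds up to constants that are far apart. For $n\geq2$ it determines $h^*$ for all $r\leq k_n/2$, but $s^*$ only in the range of part (c). For smaller ranks, Theorem~\ref{thm:exact} still bounds $s^*$ from below, and we do not claim that this bound is tight.

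\section{Mathematical Proofs}\label{sec:proof}
\subsection{Proof to Lemma~\ref{lem:sparse}}
We count standard monomials, a device familiar from the footprint bound~\cite{footprint} and from the work of Nie and Wang~\cite{niewang}.

\begin{proof}
We may assume that $\Lambda\neq\emptyset$. Put $z_j=\chi(-\xi_j)$ for $j\in J$, and regard each monomial $z^a$, $a\in\mathbb{Z}_{\geq0}^J$, as a function of $\xi\in\Lambda$. Let $K_J=\prod_{j\in J}\{0,\ldots,k_j-1\}$. For a slice $\bX'$ and a vector $\bw\in\mathbb{C}^{K_J}$, the DFT of $\A_{k_J}(\bX')\bw$ is $\hat{\bX}'(\xi)\sum_aw_az^a$. So $R_J(\bL_0)\bw=0$ exactly when $\sum_aw_az^a$ vanishes on $\Lambda$. By~\eqref{eq:blocks}, $R_J(\bL_0)$ has rank at most $r$. Hence the monomials with $a\in K_J$ span a space of dimension at most $r$.

Let $D$ be the set of exponents $a$ such that $z^a$ is not a linear combination, on $\Lambda$, of lexicographically smaller monomials. The monomials with $a\in D$ form a basis of the functions on $\Lambda$. Therefore
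\[
\card(D)=\card(\Lambda),\qquad\card(D\cap K_J)\leq r.
\]
Multiplying a linear relation by $z_j$ shows that the complement of $D$ is closed under increasing a coordinate. Since $z_j^{m_j}=1$, the set $D$ lies in the box $\prod_{j\in J}\{0,\ldots,m_j-1\}$.

Put $\beta=\card(\Lambda)/m_J$ and $N_0=\lfloor N_J\rfloor$, so that $N_J/2\leq N_0\leq m_j/k_j$ for all $j\in J$. Draw $N_0$ independent uniform points from the box, and let $Z$ be their coordinatewise minimum. The coordinates of $Z$ are independent, and for integers $0\leq b\leq k_j$,
\[
\Pr(Z_j\geq b)=(1-b/m_j)^{N_0}\geq1-b/k_j.
\]
So $Z$ can be coupled to dominate, in every coordinate, a uniform point of $K_J$. This gives $\Pr(Z\notin D)\geq1-r/k_J$. If $Z\notin D$, then none of the $N_0$ points is in $D$. Thus $(1-\beta)^{N_0}\geq1-r/k_J$. As $r/k_J\leq1/2$, we conclude that
\[
\beta\leq\frac{-\ln(1-r/k_J)}{N_0}\leq\frac{(4\ln2)\,r}{k_JN_J}\leq\frac{3r}{k_JN_J}.\qedhere
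\]
\end{proof}

\subsection{Proof to Lemma~\ref{lem:tail}}
In this subsection $r\leq k/2$, and $Q$ is an orthogonal projector on $\mathbb{C}^k$ whose null space has dimension at most $r$. We set
\[
d(\xi)=\|Q\bv(\xi)\|_2/\sqrt{k},\qquad\xi\in\T^n.
\]
We first show that $d$ is rarely small. The argument contains a lower bound for Vandermonde matrices with close nodes. Bounds of this type are known from super-resolution~\cite{liliao,bg}, and we prove the version that we need.

\begin{lemm}\label{lem:level}
We have $|\{d\leq1/3\}|\leq9r/(8k)$, and $|\{d\leq(\delta/64)^r\}|\leq\delta r/k$ for every $0<\delta\leq1$.
\end{lemm}
\begin{proof}
Since $\int\bv(\xi)\bv(\xi)^H\,\mathrm{d}\xi=\Id$, the nonnegative function $1-d^2$ has integral at most $r/k$. The first claim follows from Markov's inequality.

For the second claim, let $n=1$ first, and suppose that the set has measure greater than $\delta r/k$. Choosing points greedily, we find $\xi_0,\ldots,\xi_r$ in it at mutual distance at least $\delta/(2k)$. The $r+1$ vectors $(\Id-Q)\bv(\xi_j)$ are linearly dependent. After relabeling, there is therefore a vector $\by=\sum_jc_j\bv(\xi_j)$ with $Q\by=\by$, $c_0=1$ and all $|c_j|\leq1$. Consequently,
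\begin{align}\label{eq:yup}
\|\by\|_2\leq(r+1)\sqrt{k}\,(\delta/64)^r.
\end{align}

Let $\theta_j\in(0,1/2]$ be the distance from $\xi_j$ to $\xi_0$, and order the points so that $\theta_1\leq\cdots\leq\theta_r$. At least half of $\xi_1,\ldots,\xi_j$ lie on one side of $\xi_0$, so $\theta_j\geq j\delta/(4k)$. Define the positive integers $q_j=\min\{\lfloor k/(2r)\rfloor,\lfloor1/(2\theta_j)\rfloor\}$. Then $\sum_jq_j\leq k/2$ and $q_j\theta_j\leq1/2$, and
\[
|\chi(q_j\xi_0)-\chi(q_j\xi_j)|=2\sin(\pi q_j\theta_j)\geq4q_j\theta_j\geq\min\{k\theta_j/r,1\}\geq\frac{j\delta}{4r}.
\]
The map $(w_a)_a\mapsto(w_{a+q_j}-\chi(q_j\xi_j)w_a)_a$ shortens a vector by $q_j$ entries and has norm at most $2$. It multiplies the sequence $(\chi(a\xi))_a$ by $\chi(q_j\xi)-\chi(q_j\xi_j)$. Apply these $r$ maps to $\by$ in turn. Only the term with frequency $\xi_0$ survives, and at least $k/2$ entries remain. Using $r!\geq(r/e)^r$, we get
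\[
\|\by\|_2\geq2^{-r}\sqrt{k/2}\;r!\Big(\frac{\delta}{4r}\Big)^r\geq\sqrt{k/2}\,\Big(\frac{\delta}{8e}\Big)^r.
\]
With~\eqref{eq:yup} this yields $(8/e)^r\leq\sqrt2(r+1)\leq(2\sqrt2)^r$, which is false.

For general $n$, let $\nu=(1,k_1,k_1k_2,\ldots,k_1\cdots k_{n-1})$. The map $a\mapsto a\cdot\nu$ is a bijection from $K$ onto $\{0,\ldots,k-1\}$. So for fixed $\zeta\in\T^n$, the vector $\bv(\zeta+\theta\nu)$ is the image of $(\chi(b\theta))_{b=0}^{k-1}$ under a unitary map that does not depend on $\theta$. By the case $n=1$, the set of $\theta\in\T$ with $d(\zeta+\theta\nu)\leq(\delta/64)^r$ has measure at most $\delta r/k$. Integrating over $\zeta$ proves the claim.
\end{proof}

\begin{lemm}\label{lem:weight}
Let $f$ be a trigonometric polynomial on $\T^n$ with at most $s$ terms, and let $u=s/k$. Then
\[
\int_{\T^n}|f|^2d^2\geq\frac{1}{36(1+C_1u)^{2r}}\int_{\T^n}|f|^2.
\]
\end{lemm}
\begin{proof}
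Let $\lambda>0$ be such that the closed set $\Sigma=\{d\leq\lambda\}$ has $|\Sigma|<2/3$. For a positive integer $M$, let $\pi_M$ be the image of the Lebesgue measure on $\T$ under $\theta\mapsto\theta(1,M,\ldots,M^{n-1})$. Each nontrivial Fourier coefficient of $\pi_M$ vanishes for large $M$. So $\pi_M$ converges weakly to the Lebesgue measure on $\T^n$, and $\limsup_M\pi_M(\Sigma)\leq|\Sigma|$. Along this curve, $f$ is a univariate trigonometric polynomial with at most $s$ terms. For large $M$, Lemma~\ref{lem:nazarov} thus gives
\[
\int|f|^2d^2\,\mathrm{d}\pi_M\geq\frac{\lambda^2}{3}e^{-As\pi_M(\Sigma)}\int|f|^2\,\mathrm{d}\pi_M.
\]
Both integrands are continuous, so letting $M\to\infty$ we obtain
\[
\int_{\T^n}|f|^2d^2\geq\frac{\lambda^2}{3}e^{-As|\Sigma|}\int_{\T^n}|f|^2.
\]

We now choose $\lambda$ by Lemma~\ref{lem:level}. If $u\leq1$, take $\lambda=1/3$. Then $|\Sigma|\leq9r/(8k)<2/3$, and the factor on the right is at least $e^{-2Aru}/27$. This suffices because $e^{Au}\leq1+e^Au$. If $u>1$, take $\lambda=(64u)^{-r}$. Then $|\Sigma|\leq r/s<1/2$, and the factor is at least $(64u)^{-2r}e^{-Ar}/3\geq(C_1u)^{-2r}/3$.
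\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
By~\eqref{eq:basic}, $\sigma_1^2(\A_k(\bX))\leq u\|\A_k(\bX)\|_F^2$. This gives the bound $1-ru$.

For the other bound, let $Q$ project onto the orthogonal complement of the first $r$ right singular vectors of $\A_k(\bX)$. We must estimate $\|\A_k(\bX)Q\|_F^2$ from below. To do so we cut the torus $G$ open at a well-chosen place.

Let $I=\prod_j\{k_j-1,\ldots,m_j-1\}$. It contains a fraction $\prod_j(1-(k_j-1)/m_j)\geq1-1/N$ of $G$. By averaging, some translate of $I$ indexes rows that carry at least a fraction $1-1/N$ of $\|\A_k(\bX)\|_F^2$. A circular shift of $\bX$ only permutes the rows, so we may assume that this translate is $I$ itself.

Let $\tilde{\bX}$ be the function on $\mathbb{Z}^n$ that equals $\bX$ on $\prod_j\{0,\ldots,m_j-1\}$ and vanishes elsewhere. For $i\in\mathbb{Z}^n$ put $\bw_i=([\tilde{\bX}]_{i-a})_{a\in K}$. For $i\in I$, this is the $i$th row of $\A_k(\bX)$. Since $\sum_{i\in\mathbb{Z}^n}\|\bw_i\|_2^2=k\|\bX\|_F^2$, we have $\sum_{i\notin I}\|\bw_i\|_2^2\leq k\|\bX\|_F^2/N$. Hence
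\[
\|\A_k(\bX)Q\|_F^2\geq\sum_{i\in I}\|Q\bw_i\|_2^2\geq\sum_{i\in\mathbb{Z}^n}\|Q\bw_i\|_2^2-\frac{k\|\bX\|_F^2}{N}.
\]
The polynomial $f(\xi)=\sum_i[\tilde{\bX}]_i\chi(i\cdot\xi)$ has at most $s$ terms, and $\sum_i\bw_i\chi(i\cdot\xi)=f(\xi)\bv(\xi)$. By Parseval's identity, the last sum in the display equals $k\int|f|^2d^2$, and $\int|f|^2=\|\bX\|_F^2$. Lemma~\ref{lem:weight} completes the proof.
\end{proof}

\subsection{Proof to Theorems~\ref{thm:exact} and~\ref{thm:noisy}}
\begin{proof}
The objective is a norm of $\bL$, so minimizers exist. Theorem~\ref{thm:exact} therefore follows from Theorem~\ref{thm:noisy} with $\epsilon=0$, and we prove the latter.

Put $u=s_J/k_J$, $t=ru$ and $N=N_J$. Split the error as $\bL_o-\bL_0=\mathbf{H}+\mathbf{E}$ with $\mathbf{E}=\PO(\bL_o-\bL_0)$. Then $\|\mathbf{E}\|_F\leq2\epsilon$ and $\PO(\mathbf{H})=0$. We may assume that $\mathbf{H}\neq0$. Write $H=\A_k(\mathbf{H})$, $E=\A_k(\mathbf{E})$ and $B=H+E$. Since $\bL_0$ is feasible, and by~\eqref{eq:flat},
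\begin{align}\label{eq:start}
\|\A_k(\bL_0)+B\|_*\leq\|\A_k(\bL_0)\|_*,\qquad\|H\|\leq\sqrt{u}\,\|H\|_F.
\end{align}

\emph{Part (a).} By~\eqref{eq:mirsky} and~\eqref{eq:start},
\[
\|B\|_*\leq2\sum_{i\leq r}\sigma_i(B)\leq2r\sqrt{u}\,\|H\|_F+2\sqrt{r}\,\|E\|_F.
\]
The matrices $H$ and $E$ have disjoint supports, so $\|H\|_F^2=\langle B,H\rangle\leq\sqrt{u}\,\|H\|_F\|B\|_*$. Together these give $(1-2t)\|H\|_F\leq2\sqrt{t}\,\|E\|_F$. Hence
\[
\|\bL_o-\bL_0\|_F^2\leq\Big(1+\frac{4t}{(1-2t)^2}\Big)4\epsilon^2=\frac{4(1+4t^2)\epsilon^2}{(1-2t)^2}\leq\frac{9\epsilon^2}{(1-2t)^2}.
\]

\emph{Part (b).} Define
\[
\Gamma=(1+C_1u)^r,\qquad\Theta=(1+C_2u)^r,\qquad\eta=\frac{1}{9\Gamma},\qquad\gamma=\sqrt{3t/N}.
\]

\emph{Step 1: the sampling condition.} Let $v=(eN)^{1/(2r+1)}-1$, so that $u\leq cv$ and $C_2u\leq v/2$. By the binomial theorem,
\[
eN=(1+v)^{2r+1}\geq(2r+1)\frac v2\Big(1+\frac v2\Big)^{2r}\geq rv\,\Theta^2.
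\]
By~\eqref{eq:const}, it follows that
\begin{align}\label{eq:cond}
t\Theta^2\leq ceN\leq10^{-6}N.
\end{align}

\emph{Step 2: the column space.} Let $U\Sigma V^T$ be the skinny SVD of $\A_k(\bL_0)$, and put $P=UU^T$ and $Q=\Id-VV^T$. Take $\Lambda$ from Lemma~\ref{lem:sparse}. The range of $P$ is spanned by shifts of $\bL_0$, so it consists of tensors whose $J$-slices have their DFTs supported in $\Lambda$. Each column of $H$ is a shift of $\mathbf{H}$, so each of its $J$-slices $\bX'$ has at most $s_J$ nonzero entries. The projection of $\bX'$ onto the frequencies in $\Lambda$ has squared norm
\[
\frac{1}{m_J}\sum_{\xi\in\Lambda}|\hat{\bX}'(\xi)|^2\leq\frac{\card(\Lambda)}{m_J}\|\bX'\|_1^2\leq\frac{3rs_J}{k_JN}\|\bX'\|_F^2.
\]
Summing over slices and columns gives
\begin{align}\label{eq:col}
\|PH\|_F\leq\gamma\|H\|_F.
\end{align}

\emph{Step 3: the row space.} Apply Lemma~\ref{lem:tail} to a $J$-slice $\mathbf{H}'$ of $\mathbf{H}$. We claim that the maximum in that lemma is at least $\eta^2$. If $t\leq1/2$, its first term is at least $1/2$. If $t>1/2$, then~\eqref{eq:cond} gives $1/N\leq1/(72\Gamma^2)$, and its second term is at least $1/(72\Gamma^2)\geq\eta^2$.

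Let $Q_J$ be the orthogonal projector onto the null space of $R_J(\bL_0)$. Since $\Id-Q_J$ has rank at most $r$, the Eckart--Young theorem gives $\|\A_{k_J}(\mathbf{H}')Q_J\|_F\geq\eta\|\A_{k_J}(\mathbf{H}')\|_F$. Let $\tilde{Q}$ be block diagonal with $k/k_J$ copies of $Q_J$. By~\eqref{eq:blocks}, $\A_k(\bL_0)\tilde{Q}=0$, so the range of $\tilde{Q}$ lies in that of $Q$. Therefore
\begin{align}\label{eq:row}
\|HQ\|_F^2\geq\|H\tilde{Q}\|_F^2=\frac{k}{k_J}\sum_{\mathbf{H}'}\|\A_{k_J}(\mathbf{H}')Q_J\|_F^2\geq\eta^2\|H\|_F^2.
\end{align}

\emph{Step 4: optimality.} By~\eqref{eq:deriv} and~\eqref{eq:start}, $\|(\Id-P)BQ\|_*\leq-\langle UV^T,B\rangle\leq\|PB\|_*$. The matrix $PB$ has rank at most $r$, so~\eqref{eq:col} yields
\[
\|BQ\|_*\leq2\|PB\|_*\leq2\sqrt{r}\,(\gamma\|H\|_F+\|E\|_F).
\]
On the other hand, by duality,
\[
\|HQ\|_F\big(\|HQ\|_F-\|E\|_F\big)\leq\langle BQ,HQ\rangle\leq\|HQ\|\,\|BQ\|_*.
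\]
By~\eqref{eq:start} and~\eqref{eq:row}, $\|HQ\|/\|HQ\|_F\leq\min\{1,\sqrt{u}/\eta\}$. We divide by $\|HQ\|_F$ and use~\eqref{eq:row} again to obtain
\begin{align}\label{eq:key}
(\eta-\kappa\gamma)\|H\|_F\leq(1+\kappa)\|E\|_F,\qquad\textrm{where }\kappa=2\min\{\sqrt{r},\sqrt{t}/\eta\}.
\end{align}

\emph{Step 5: the constants.} We claim that $\kappa/\eta\leq162\Theta$. If $u\leq1$, then $(1+u)(1+C_1u)^2\leq1+C_2u$ by convexity. Also $\sqrt{t}\leq1+t\leq(1+u)^r$, so $\kappa/\eta\leq162\sqrt{t}\,\Gamma^2\leq162\Theta$. If $u>1$, then $\kappa/\eta\leq18\sqrt{r}\,\Gamma\leq18(2+2C_1u)^r\leq18\Theta$.

By~\eqref{eq:cond}, $\gamma\Theta\leq\sqrt3\times10^{-3}$, and hence $\kappa\gamma\leq\eta/2$. Now~\eqref{eq:key} gives
\[
\|H\|_F\leq2(9\Gamma+162\Theta)\|E\|_F\leq342\,\Theta\|E\|_F.
\]
Dividing by $\sqrt{k}$, we conclude that $\|\bL_o-\bL_0\|_F\leq343\,\Theta\|\mathbf{E}\|_F\leq700\,\Theta\epsilon$.
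\end{proof}

\subsection{Proof to Theorem~\ref{thm:fail}}
Until the last paragraph of the proof, $n=1$, $N=m/k$ and $\Psi=\Psi(k,r,N)$. Frequencies are multiples of $1/m$, represented in $(-1/2,1/2]$. The circular shift $[\Sh\by]_i=[\by]_{i-1}$ multiplies the DFT by $\chi(-\xi)$.

For a set $\Lambda=-\Lambda$ of $\bar{r}$ frequencies, $1\leq\bar{r}\leq k$, let $\Phi$ be the Vandermonde matrix with columns $\bv(\xi)$, $\xi\in\Lambda$. Let $Q$ be the orthogonal projector onto the null space of $\Phi^H$, and define
\[
[\bx]_i=\sum_{\xi\in\Lambda}\chi(i\xi),\qquad g(z)=\prod_{\xi\in\Lambda}(z-\chi(-\xi)).
\]
The vector $\bx$ is real and will be our target. The next lemma gives a test for descent directions at $\bx$, together with two estimates for applying it.

\begin{lemm}\label{lem:descent}
We have $r_k(\bx)=\bar{r}$. If a real vector $\by$ satisfies $\hat{\by}\geq0$ and
\begin{align}\label{eq:test}
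\|\A_k(\by)Q\|_*<\frac{k}{\sqrt{m}\,\|\Phi\|}\sum_{\xi\in\Lambda}\hat{\by}(\xi),
\end{align}
then $\|\A_k(\bx-\tau\by)\|_*<\|\A_k(\bx)\|_*$ for small $\tau>0$. Moreover, for every vector $\by$ and every integer $1\leq l\leq k$,
\begin{align}
\|\A_k(\by)Q\|_*&\leq\frac{k^{\bar{r}+1/2}}{(\bar{r}-1)!}\|g(\Sh)\by\|_2\leq\bar{r}\sqrt{k}\Big(\frac{ek}{\bar{r}}\Big)^{\bar{r}}\|g(\Sh)\by\|_2,\label{eq:interp}\\
\|\A_k(\by)\|_*&\leq\frac{2k}{\sqrt{l}}\big(\|\by\|_2+l\|\Sh\by-\by\|_2\big).\label{eq:smooth}
\end{align}
\end{lemm}
\begin{proof}
Let $F=[\chi(i\xi)]_{i\in\mathbb{Z}_m,\,\xi\in\Lambda}$, so that $F^HF=m\Id$ and $\A_k(\bx)=F\Phi^H$. As $\Phi$ has full column rank, $r_k(\bx)=\bar{r}$. The skinny SVD of $\A_k(\bx)$ satisfies $\Id-VV^T=Q$ and $UV^T=m^{-1/2}F(\Phi^H\Phi)^{-1/2}\Phi^H$. Since $F^H\A_k(\by)=\mathrm{diag}(\hat{\by}|_\Lambda)\Phi^H$,
\[
\langle UV^T,\A_k(\by)\rangle=\frac{1}{\sqrt{m}}\sum_{\xi\in\Lambda}\hat{\by}(\xi)\,[(\Phi^H\Phi)^{1/2}]_{\xi,\xi}.
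\]
We have $(\Phi^H\Phi)^{1/2}\succeq\Phi^H\Phi/\|\Phi\|$, so these diagonal entries are at least $k/\|\Phi\|$. Thus~\eqref{eq:test} makes the derivative~\eqref{eq:deriv} negative in the direction $-\A_k(\by)$.

For~\eqref{eq:interp}, divide $z^a$ by $g$ for $0\leq a<k$:
\[
z^a=g(z)\sum_{b=0}^{k-1}M_{b,a}z^b+\sum_{\xi\in\Lambda}\chi(-a\xi)\,\ell_\xi(z),
\]
where the $\ell_\xi$ are the Lagrange polynomials for the roots of $g$. Expanding $z^a/g(z)$ at infinity shows that $M_{b,a}$ is the complete homogeneous symmetric polynomial of degree $a-b-\bar{r}$ in those roots, and is zero if that degree is negative. The roots have modulus one, so a nonzero entry satisfies $|M_{b,a}|\leq\binom{a-b-1}{\bar{r}-1}$. Hence $\|M\|_F\leq k^{\bar{r}}/(\bar{r}-1)!$. The columns of $\A_k(\by)$ are the vectors $\Sh^a\by$, so
\[
\A_k(\by)=\A_k(g(\Sh)\by)M+\sum_{\xi\in\Lambda}(\ell_\xi(\Sh)\by)\,\bv(\xi)^H.
\]
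Multiplication by $Q$ on the right removes the sum. The inequality $\|XM\|_*\leq\|X\|_F\|M\|_F$ and the bound $\bar{r}!\geq(\bar{r}/e)^{\bar{r}}$ now give~\eqref{eq:interp}.

Finally, apply~\eqref{eq:interp} with kernel size $l$ and $\Lambda=\{0\}$. In that case $\Id-Q$ has rank one, so $\|\A_l(\by)\|_*\leq\sqrt{l}\,\|\by\|_2+l^{3/2}\|\Sh\by-\by\|_2$. The columns of $\A_k(\by)$ split into at most $2k/l$ blocks, each a submatrix of $\A_l(\by)$ up to a row permutation. This proves~\eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Our descent directions are Jackson kernels. For positive integers $l$ and $q$ with $2ql\leq h$, define a real vector $\by$ by
\[
\hat{\by}=\phi^{2q},\qquad\phi(\xi)=\frac{\sin(\pi l\xi)}{l\sin(\pi\xi)},\qquad\phi(0)=1.
\]
It is supported on the indices $|i|\leq q(l-1)$, which form a block of at most $h$ entries. A common shift of $\bx$ and $\by$ moves this block into the missing set and does not change the objective values. So it suffices to choose $\Lambda$, $l$ and $q$ such that $\bar{r}\leq r$, $2ql\leq C_0\Psi$ and~\eqref{eq:test} holds. We use the elementary facts
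\begin{align}\label{eq:phi}
|\phi(\xi)|\leq\min\Big\{1,\frac{1}{2l|\xi|}\Big\},\qquad\frac1m\sum_\xi\phi(\xi)^2=\frac1l,\qquad\phi(\xi)\geq1-\frac{(\pi l\xi)^2}{6}\ \textrm{ if }l|\xi|\leq1,
\end{align}
and the inequality $j\leq1.45^j$ for positive integers $j$.

\emph{Case 1: $r\leq900\ln(eN)$.} Take $\Lambda=\{j/m:|j|\leq r/2\}$, with $0$ removed when $r$ is even, so that $\bar{r}=r$. Take
\[
q=r,\qquad l=\lceil26kN^{1/(2r+1)}/r\rceil.
\]
Since $\ln(eN)/(2r+1)\geq1/2700$, we have $\Psi\geq kN^{1/(2r+1)}/2701$. Hence $2ql\leq54kN^{1/(2r+1)}\leq C_0\Psi$.

In particular $2rl\leq m$, so every $\xi'\in\Lambda$ has $|\xi'|\leq1/(4l)$. By~\eqref{eq:phi}, $\phi(\xi')^2\geq(1-\pi^2/96)^2\geq0.8$. Also $\|\Phi\|\leq\sqrt{rk}$. So the right side of~\eqref{eq:test} is at least $0.8^r\sqrt{r/N}$.

For every frequency $\xi$ and every $\xi'\in\Lambda$,
\[
|\chi(-\xi)-\chi(-\xi')|\,|\phi(\xi)|\leq2\pi\Big(\frac{1}{2l}+\frac{1}{4l}\Big)\leq\frac5l.
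\]
Thus the DFT of $g(\Sh)\by$ is bounded by $(5/l)^r|\phi|$, and $\|g(\Sh)\by\|_2\leq(5/l)^rl^{-1/2}$. Put $w=rl/k\geq26N^{1/(2r+1)}$. By~\eqref{eq:interp}, the left side of~\eqref{eq:test} is at most $r\sqrt{r/w}\,(5e/w)^r$. The ratio of the left side to the right side is therefore at most
\[
\frac{r\,17^r\sqrt{N}}{w^{r+1/2}}\leq\frac{25^r}{26^{r+1/2}}<1.
\]

\emph{Case 2: $r>900\ln(eN)$.} Define
\[
j_0=\Big\lfloor\frac{r-1}{2}\Big\rfloor,\qquad\omega=\frac{\max\{1,\lfloor N/50\rfloor\}}{m},\qquad W=j_0\omega,\qquad\Lambda=\{j\omega:|j|\leq j_0\}.
\]
Then $\bar{r}=2j_0+1\in\{r-1,r\}$, and
\[
\frac{1}{100k}\leq\omega\leq\frac1k,\qquad\frac{r}{300k}\leq W\leq\frac14.
\]
Moreover, either $\omega=1/m$ or $\omega\leq1/(50k)$. Take $l=\lceil2/W\rceil$ and $q=\lceil\ln N\rceil+4$. Then $l\leq900k/r\leq k$ and $q\leq5\ln(eN)$. It follows that $\bar{r}\geq4q$ and
\[
2ql\leq9000\,(k/r)\ln(eN)\leq27000\,\Psi\leq C_0\Psi.
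\]

We first bound the right side of~\eqref{eq:test}. By Lemma~\ref{lem:sieve}, $\|\Phi\|^2\leq101k$. By~\eqref{eq:phi} and Bernoulli's inequality, $\hat{\by}(\xi)\geq1-\pi^2/27\geq1/2$ when $|\xi|\leq1/(3l\sqrt{q})$. This interval lies in $[-W,W]$ and contains at least $1/(3l\omega\sqrt{q})\geq k/(3l\sqrt{q})$ points of $\Lambda$. So the right side is at least $k/(61\,l\sqrt{qN})$.

For the left side, write $\by=\by_1+\by_2$, where $\by_1$ carries the frequencies $|\xi|\leq W$ and $\by_2$ carries the others. If $\omega=1/m$, then $g(\Sh)\by_1=0$. Otherwise $\omega\leq1/(50k)$, and we use $\|\by_1\|_2\leq l^{-1/2}$ together with $|g(\chi(-\xi))|\leq(2\pi\bar{r}\omega)^{\bar{r}}$ for $|\xi|\leq W$. In both cases~\eqref{eq:interp} gives
\[
\|\A_k(\by_1)Q\|_*\leq\bar{r}\Big(\frac{2\pi e}{50}\Big)^{\bar{r}}\sqrt{k/l}\leq2^{-\bar{r}}\sqrt{k/l}\leq16^{-q}\,k/l.
\]
For $|\xi|>W$ we have $|\phi(\xi)|\leq1/4$, and for all $\xi$ we have $|\chi(-\xi)-1|\,|\phi(\xi)|\leq2/l$. With~\eqref{eq:phi}, these imply
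\[
\|\by_2\|_2\leq4\cdot16^{-q}\,l^{-1/2},\qquad l\|\Sh\by_2-\by_2\|_2\leq32\cdot16^{-q}\,l^{-1/2}.
\]
By~\eqref{eq:smooth}, $\|\A_k(\by_2)\|_*\leq72\cdot16^{-q}k/l$. So the left side of~\eqref{eq:test} is at most $73\cdot16^{-q}k/l$. Since $\sqrt{q}\leq2^{q-3}$ for $q\geq4$,
\[
16^q/\sqrt{q}\geq32768\cdot8^{q-4}\geq32768\,N>73\cdot61\sqrt{N}.
\]
Hence~\eqref{eq:test} holds, and the theorem is proved for $n=1$.

\emph{Higher orders.} Let $\bx$ and $\by$ be the shifted vectors constructed above for the sizes $m_n$ and $k_n$. For a nonzero $\mathbf{W}\in\mathbb{R}^{m_1\times\cdots\times m_{n-1}}$ and any $\bw\in\mathbb{R}^{m_n}$, we have, up to the ordering of rows and columns,
\begin{align}\label{eq:kron}
\A_k(\mathbf{W}\otimes\bw)=\A_{k/k_n}(\mathbf{W})\otimes\A_{k_n}(\bw).
\end{align}
Rank and nuclear norm are multiplicative under Kronecker products. So $-\mathbf{W}\otimes\by$ is a feasible descent direction at $\bL_0=\mathbf{W}\otimes\bx$. If all entries of $\mathbf{W}$ equal $1$, then $r_k(\bL_0)=\bar{r}\leq r$, as required.
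\end{proof}

\subsection{Proof to Corollary~\ref{cor}}
\begin{proof}
CNNM fails on a nonzero constant tensor when nothing is observed, so $h^*\leq m_n$. Parts (a) and (b) now follow from Theorem~\ref{thm:exact} with $J=\{n\}$ and from Theorem~\ref{thm:fail}.

For the lower bound in (c), take $J=\{1,\ldots,n\}$. Then $N_J\geq\max\{1,N/n\}$, so $\ln(eN)\leq\ln(en)\ln(eN_J)$. Since $\Psi(k,r,N_J)\geq k\ln(eN_J)/(3r)$, Theorem~\ref{thm:exact} gives the claim.

For the upper bound, put $r'=\lfloor rk_n/k\rfloor$. Then $1\leq r'\leq k_n/2$ and $2r'+1\geq rk_n/k\geq\ln(eN)$. As $e^x-1\leq2x$ on $[0,1]$, we get $\Psi(k_n,r',N)\leq2(k/r)\ln(eN)$. By (b), there is a series $\bx\in\mathbb{R}^{m_n}$ of convolution rank at most $r'$ that is not the unique minimizer for some set of at most $\lceil2C_0(k/r)\ln(eN)\rceil$ missing entries. Let $\mathbf{W}$ have a single nonzero entry, and remove the same entries from the one nonzero series of $\mathbf{W}\otimes\bx$. By~\eqref{eq:kron}, this tensor has convolution rank at most $r'k/k_n\leq r$ and is not the unique minimizer.
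\end{proof}

\section{An Exactly Solvable Example}\label{sec:ex}
The constants in~\eqref{eq:const} are crude, so we add an example which shows that the effect is visible at small sizes. Let $n=1$ and $k=2$, let $\bL_0$ be the all-ones vector, and forecast with horizon $1\leq h<m$. Here $r=\mu=1$, and condition~\eqref{eq:old} allows no missing entry at all.

The singular vectors of $\A_2(\bL_0)$ are constant. So the derivative~\eqref{eq:deriv} in the direction $\A_2(\by)$ equals
\[
\sqrt{2/m}\,\sum_i[\by]_i+\|\Sh\by-\by\|_2/\sqrt2.
\]
On vectors supported on the missing block, $\|\Sh\by-\by\|_2^2$ is the quadratic form of the $h\times h$ tridiagonal matrix $T$ with diagonal entries $2$ and off-diagonal entries $-1$. The vector $T^{-1}\mathbf{1}$ has entries $j(h+1-j)/2$, $1\leq j\leq h$. Hence
\[
\max_{\by\neq0}\frac{(\sum_i[\by]_i)^2}{\|\Sh\by-\by\|_2^2}=\mathbf{1}^TT^{-1}\mathbf{1}=\frac{h(h+1)(h+2)}{12}.
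\]
Thus $\bL_0$ is the unique minimizer if $h(h+1)(h+2)<3m$, and it is not a minimizer if $h(h+1)(h+2)>3m$. For $m=1000$, a kernel of size $2$ forecasts $13$ steps exactly and fails at $14$. The growth rate $m^{1/3}$ agrees with~\eqref{eq:psi} for $r=1$.

\section{Conclusion and Future Work}\label{sec:con}
We have shown that the reach of CNNM is governed by $k((em/k)^{1/(2r+1)}-1)$, with no dependence on coherence. Up to universal constants, this is the worst-case threshold for arbitrary sampling of univariate series and, with the sizes of the time dimension, for forecasting tensor-valued series. A long history therefore compensates for a short kernel, at a rate that we have determined.

Three questions remain open. The first is the order of $s^*$ for $n\geq2$ at ranks below the range of Corollary~\ref{cor}(c). The second is the value of the best constants. The third is whether the noise amplification in Theorem~\ref{thm:noisy}(b) is attained by CNNM.

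\end{document}
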